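\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notes}[theorem]{Note}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\f}{{\rm f}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\pf}{\noindent{\it Proof.}\ }

\title{Self-averaging at every point of the Nishimori manifold\\ in short-range mixed $p$-spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ising mixed $p$-spin glasses on $\Z^d$ with independent, finite-range, translation-invariant disorder are studied on the Nishimori manifold. Under free or plus boundary conditions, the magnetization, the overlap and all multi-overlaps associated with each interaction are proven to be self-averaging at every point of this manifold, in every dimension. On this manifold, this removes the restriction to almost all coupling constants from a theorem of Itoi and Sakamoto, and extends it to integrable non-Gaussian disorder. For Gaussian or $\pm J$ disorder, at all but countably many points of a Nishimori line, the concentration is exponential in the volume and uniform over all boundary conditions. At these points there are no incongruent Gibbs states, and the free state of the zero-field Edwards-Anderson model is the symmetric mixture of the plus and minus states. A conjecture of El Alaoui on synchronization thresholds follows. In the mean field pure $p$-spin model with even $p\geq4$, in contrast, self-averaging fails at a point of the Nishimori line.
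\end{abstract}

\section{Introduction}
Replica-symmetry breaking (RSB) appears in mean field spin glasses as a fluctuation of the overlap which survives the infinite-volume limit \cite{Pr,T}. For short-range models, its presence is a long-standing question, as is the presence of incongruent Gibbs states, whose bond correlations differ on a set of positive density \cite{NSt}. Nishimori's gauge theory \cite{N} gives access to these questions on a submanifold of the coupling constant space, the Nishimori manifold (NM). Nishimori and Sherrington showed that the overlap and the magnetization have the same distribution there \cite{NS}. They concluded that RSB is absent, assuming that the distribution of the magnetization is trivial. Identities among overlaps which hold pointwise on the NM were found by Contucci, Giardin\`a and Nishimori \cite{CGN}.

Itoi and Sakamoto studied the concentration itself in Gaussian mixed $p$-spin glasses \cite{IS}. Their Theorem 2.6 states that the variance of the $p$-th magnetization vanishes for almost all means $\mu_p$ of the couplings, and that the variance of the $p$-th overlap vanishes on the NM for almost all standard deviations $\Delta_p$. The exceptional set enters through the differentiability of the free energy, which underlies the Aizenman-Contucci-Ghirlanda-Guerra (ACGG) identities \cite{AC,GG}. Related results have similar restrictions. In optimal Bayesian inference, Barbier \cite{B} and Barbier and Panchenko \cite{BP} prove the concentration of overlaps and multi-overlaps after adding a perturbation and averaging over its strength. Chen and Issa remove the average in mean field models, at points of differentiability \cite{CI}. A recent preprint \cite{IS2} on the Edwards-Anderson (EA) model with centered Gaussian fields or bonds is also formulated at points of differentiability. For the $\pm J$ model on the Nishimori line, El Alaoui studies the overlap in the presence of weak side information, and conjectures that this information does not move the transition point \cite{A}.

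In the present paper, we prove that there is no exceptional point on the NM in finite dimensions. Theorem \ref{MT} gives the self-averaging under free or plus boundary conditions, for any number of replicas and for any integrable disorder which satisfies Nishimori's condition. The proof uses no perturbation and no property of the free energy. On the NM, correlation functions converge for almost every sample, so they are insensitive to the resampling of a distant coupling. The response to this resampling is a truncated correlation function, which must therefore decay.

For Gaussian and $\pm J$ disorder, more is true outside a countable subset of each Nishimori line. There, Theorem \ref{exp} gives a bound which is exponential in the volume and holds for all boundary conditions at once, including those which depend on the sample. Theorem \ref{EA} treats the site overlap and the pure states of the EA model without a field, and Theorem \ref{sync} proves El Alaoui's conjecture. Finally, Theorem \ref{MF} shows that the exceptional set cannot be removed from the mean field version of the theorem in \cite{IS}.

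\section{Mixed $p$-spin glasses in finite dimensions}
\subsection{Definitions}
Let $d\geq1$ and $\Lambda_L:=(-L/2,L/2]^d\cap\Z^d$, so that $|\Lambda_L|=L^d$. For a spin configuration $\sigma$ and a finite set $A\subset\Z^d$, write $\sigma_A:=\prod_{i\in A}\sigma_i$. Fix a finite set $Q$ of positive integers. For $p\in Q$, fix a nonempty finite collection ${\cal A}_p$ of $p$-element subsets of $\Z^d$, no two of which are translates. Let ${\cal B}$ consist of all translates of members of $\bigcup_p{\cal A}_p$. The letter $X$ always denotes a member of ${\cal B}$. The Hamiltonian is $-\sum_XJ_X\sigma_X$, and we put $K_X:=\beta J_X$.

The variables $K_X$ are independent, with law $\nu_p$ if $|X|=p$. We write $\E$ for the sample expectation and $\|\cdot\|$ for the corresponding $L^2$ norm. Throughout this section we assume Nishimori's condition in the form
\begin{equation}
\nu_p(dy)=e^y\tilde\nu_p(dy)\ \mbox{ with $\tilde\nu_p$ even},\qquad \nu_p\neq\delta_0,\qquad \int|y|\,\nu_p(dy)<\infty.
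\label{NC}
\end{equation}
In particular, $\nu_p$ is not a point mass.

\paragraph{Examples of disorder}
If $J_X$ is Gaussian with mean $\mu_p>0$ and variance $\Delta_p^2$, then (\ref{NC}) is the equation $\beta\Delta_p^2=\mu_p$ of the NM in \cite{IS}. In this case $\nu_p={\cal N}(x_p,x_p)$ with $x_p=\beta\mu_p$. A {\it Gaussian Nishimori line} is a ray $x_p=s\lambda_p$, $s>0$, with fixed $\lambda_p>0$. On the {\it $\pm J$ Nishimori line}, $K_X=\pm s$ with probabilities $e^{\pm s}/(2\cosh s)$. Diluted versions of these laws also satisfy (\ref{NC}).

\medskip
Let $V\subset\Z^d$ be finite. The free state $\av{\cdot}^\f_V$ has the weight $\exp\sum_{X\subset V}K_X\sigma_X$, and we extend it by independent uniform spins outside $V$. The state $\av{\cdot}_V^\eta$ with boundary condition $\eta$ has the weight $\exp\sum_{X\cap V\neq\emptyset}K_X\sigma_X$, with $\sigma=\eta$ outside $V$. The plus state $\av{\cdot}_V^+$ corresponds to $\eta\equiv1$. The symbol $\#$ stands for $\f$ or $+$, and $Z_V^\#$ is the partition function. The same brackets are used for independent replicas $\sigma^1,\sigma^2,\dots$, and $\av{g;h}:=\av{gh}-\av g\av h$.

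With ${\cal B}_p:=\{X\subset\Lambda_L:|X|=p\}$, the order parameters of \cite{IS} are
$$
m^p:=\frac1{|{\cal B}_p|}\sum_{X\in{\cal B}_p}\sigma_X,\qquad
R^p_{1,2}:=\frac1{|{\cal B}_p|}\sum_{X\in{\cal B}_p}\sigma^1_X\sigma^2_X.
$$
More generally, for a nonempty finite set $A$ and $n\geq1$, define the multi-overlap
$$
R_n^A:=\frac1{|I_L(A)|}\sum_{z\in I_L(A)}\sigma^1_{A+z}\cdots\sigma^n_{A+z},
\qquad I_L(A):=\{z:A+z\subset\Lambda_L\}.
$$
Let ${\cal G}$ be the collection of symmetric differences of finitely many members of ${\cal B}$. If $1\in Q$, it contains all finite sets. In the nearest neighbor EA model with $Q=\{2\}$, it consists of the sets of even cardinality.

\subsection{Gauge transformation and infinite-volume states}
The gauge transformation by a configuration $\tau$ maps $K_X$ to $(K\tau)_X:=K_X\tau_X$ and $\sigma$ to $\sigma\tau$. The next lemma expresses the well-known Bayesian meaning of the NM \cite{Iba}. The monotonicity of averaged correlations contained in it is due to Morita, Nishimori and Contucci \cite{MNC} and to Kitatani \cite{Ki}.

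\begin{lemma}\label{gauge}
{\rm (i)} Under $\E\av{\cdot}_V^\f$, the family $(K_X\sigma_X)_{X\subset V}$ has the same law as $(K_X)_{X\subset V}$.

{\rm (ii)} For $V\subset W$, consider the list $\av{\cdot}_V^\f,\ \av{\cdot}_W^\f,\ \av{\cdot}_W^+,\ \av{\cdot}_V^+$. For any finite $A$ and $k\geq1$, each of these states satisfies $\E\av{\sigma_A}^{2k-1}=\E\av{\sigma_A}^{2k}$, and this number is nondecreasing along the list. If $\av{\cdot}'$ precedes $\av{\cdot}''$, then
\begin{equation}
\|\av{\sigma_A}''-\av{\sigma_A}'\|^2=\E\av{\sigma_A}''-\E\av{\sigma_A}'.
\label{orth}
\end{equation}

{\rm (iii)} There are translation-covariant Gibbs states $\av{\cdot}^\f$ and $\av{\cdot}^+$, measurable in $K$, such that $\av{\sigma_A}_V^\#\to\av{\sigma_A}^\#$ in $L^2$ along the net of all finite $V$, and almost surely along $V=\Lambda_L$.
\end{lemma}

\pf
With respect to the product of the measures $\tilde\nu_p$, the pair $(K,\sigma)$ has the density $\exp[\sum_{X\subset V}K_X(1+\sigma_X)]/Z_V^\f(K)$. Both the density and the reference measure are invariant under $(K,\sigma)\mapsto(K\sigma,\sigma)$. This proves (i).

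Let $\tau$ consist of independent uniform spins on $\Z^d$, independent of $K$, and put $Y:=K\tau$. Let ${\cal F}_V^\f$ be the $\sigma$-algebra generated by $(Y_X)_{X\subset V}$. Let ${\cal F}_V^+$ be generated by all of $Y$ and by $(\tau_i)_{i\notin V}$. Given $\tau$, the $Y_X$ are independent with laws $e^{y\tau_X}\tilde\nu_p(dy)$. By Bayes' formula, the law of $\tau$ given ${\cal F}_V^\f$ is the free state with couplings $Y$. Its law given ${\cal F}_V^+$ is the state with couplings $Y$ and boundary condition $\tau$. The gauge transformation by $\tau$ gives
\begin{equation}
\E[\tau_A\,|\,{\cal F}_V^\#]=\tau_A\av{\sigma_A}_V^\#,
\label{Bayes}
\end{equation}
where the bracket has the couplings $K$. If $u$ denotes the left side, then $\E\tau_Au^{2k-1}=\E u^{2k}$, which is the first claim of (ii). The other claims follow from ${\cal F}_V^\f\subset{\cal F}_W^\f\subset{\cal F}_W^+\subset{\cal F}_V^+$, Jensen's inequality and the orthogonality of martingale increments.

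The numbers $\E\av{\sigma_A}_V^\#$ are bounded and monotone in $V$, so (\ref{orth}) gives convergence in $L^2$. The limit of the net is translation covariant. Almost sure convergence follows from (\ref{Bayes}) and the forward and backward martingale theorems. A limit of these finite-volume states is a Gibbs state. $\Box$

\medskip
Parts (i) and (ii) remain valid if the laws vary from one coupling to another, and if some of them are $\delta_0$. Since $\E\av{\sigma_A}=\E\av{\sigma_A}^2$ for all $A$, the fields $\sigma$ and $\sigma^1\sigma^2$ have the same law under $\E\av{\cdot}$, as in \cite{NS}. Define
$$
q_n^\#(A):=\E(\av{\sigma_A}^\#)^n.
$$
All but a vanishing fraction of the translates of $A$ in $\Lambda_L$ are far from the boundary. Hence part (iii) implies
\begin{equation}
\lim_{L\to\infty}\frac1{|I_L(A)|}\sum_{z\in I_L(A)}\|\av{\sigma_{A+z}}_{\Lambda_L}^\#-\av{\sigma_{A+z}}^\#\|=0.
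\label{bulk}
\end{equation}

\subsection{Self-averaging of order parameters at every point of the NM}
The following lemma combines the convergence just proven with the covariance of Gibbs states under local changes of the couplings. The latter property is familiar from the work of Aizenman and Wehr \cite{AW}.

\begin{lemma}\label{cluster}
Let $A$ and $B$ be finite sets, with $A\in{\cal G}$ if $\#=\f$. Then, for every $n\geq1$,
\begin{equation}
\lim_{|z|\to\infty}\|\av{\sigma_B;\sigma_{A+z}}^\#\|=0,\qquad
\lim_{|z|\to\infty}\E(\av{\sigma_B\sigma_{A+z}}^\#)^n=q_n^\#(B)\,q_n^\#(A).
\label{mix}
\end{equation}
\end{lemma}

\pf
Fix a finite $V$ and put $\epsilon_V:=\|\av{\sigma_B}_V^\#-\av{\sigma_B}^\#\|$. This tends to zero as $V\uparrow\Z^d$.

Consider first the plus state, and let ${\cal F}^+:=\bigcap_W{\cal F}_W^+$. If $A+z$ is disjoint from $V$, then $\tau_{A+z}$ is ${\cal F}_V^+$-measurable, and (\ref{Bayes}) gives
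$$
\tau_B\tau_{A+z}\av{\sigma_B;\sigma_{A+z}}^+
=\E\Big[\big(\E[\tau_B|{\cal F}_V^+]-\E[\tau_B|{\cal F}^+]\big)\tau_{A+z}\,\Big|\,{\cal F}^+\Big].
$$
The norm of the right side is at most $\epsilon_V$.

For the free state, write $A+z=X_1\triangle\cdots\triangle X_k$, where the $X_i$ are the translates by $z$ of fixed distinct members of ${\cal B}$. Let $K'$ be an independent copy of $K$. For $S\subset\{1,\dots,k\}$, obtain $K^S$ from $K$ by replacing $K_{X_i}$ with $K'_{X_i}$ for $i\in S$. Then $K^S$ has the same law as $K$. Put
$$
\theta_i:=\tanh(K'_{X_i}-K_{X_i}),\qquad w_S:=\prod_{i\in S}(1+\theta_i\sigma_{X_i}).
$$
Since $e^{y\sigma_X}=(1+\sigma_X\tanh y)\cosh y$, we have
\begin{equation}
\av{\sigma_B}^\#(K^S)=\frac{\av{\sigma_Bw_S}^\#}{\av{w_S}^\#}
\label{resample}
\end{equation}
in every large volume, where the brackets on the right have the couplings $K$. By Lemma \ref{gauge}(iii), this identity holds almost surely in both infinite-volume states. Therefore
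$$
\av{\sigma_B;w_S}^\f=\av{w_S}^\f\,\big[\av{\sigma_B}^\f(K^S)-\av{\sigma_B}^\f(K)\big].
$$
For large $|z|$, no $X_i$ lies in $V$, so $\av{\sigma_B}_V^\f$ is the same for $K^S$ and $K$. The square bracket then has norm at most $2\epsilon_V$, while $0<w_S\leq2^{|S|}$. The inclusion-exclusion formula
$$
\theta_1\cdots\theta_k\,\sigma_{A+z}=\sum_S(-1)^{k-|S|}w_S
$$
now yields $\|\theta_1\cdots\theta_k\av{\sigma_B;\sigma_{A+z}}^\f\|\leq2\cdot3^k\epsilon_V$.

Given $K$, the $\theta_i$ are independent, and
\begin{equation}
\E[\theta_i^2|K]\geq\kappa:=\min_{p\in Q}\inf_{v\in\mathbb R}\int\tanh^2(y-v)\,\nu_p(dy)>0.
\label{kappa}
\end{equation}
Indeed, the integral is continuous in $v$, tends to $1$ as $|v|\to\infty$, and is positive because $\nu_p$ is not a point mass. Thus
$$
\|\av{\sigma_B;\sigma_{A+z}}^\f\|\leq2\cdot3^k\kappa^{-k/2}\epsilon_V
$$
for large $|z|$. This proves the first limit in (\ref{mix}).

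In the second limit, we may consequently replace $\av{\sigma_B\sigma_{A+z}}^\#$ with $\av{\sigma_B}^\#\av{\sigma_{A+z}}^\#$. These two factors are approximated in $L^2$, uniformly in $z$, by $\av{\sigma_B}_V^\#$ and $\av{\sigma_{A+z}}_{V+z}^\#$. The latter variables are independent for large $|z|$. $\Box$

\begin{theorem}\label{MT}
Let $d\geq1$, and let the disorder satisfy {\rm (\ref{NC})}. Let $A$ be a nonempty finite set, with $A\in{\cal G}$ if $\#=\f$. Then, for every $n\geq1$,
\begin{equation}
\lim_{L\to\infty}\E\av{(R_n^A-q_n^\#(A))^2}_{\Lambda_L}^\#=0.
\label{main}
\end{equation}
In particular, at every point of the NM and for every $p\in Q$,
$$
\lim_{L\to\infty}\E\av{(m^p-\E\av{m^p})^2}=\lim_{L\to\infty}\E\av{(R^p_{1,2}-\E\av{R^p_{1,2}})^2}=0
$$
under free or plus boundary conditions on $\Lambda_L$.
\end{theorem}

\pf
Put $\rho:=\sigma^1\cdots\sigma^n$ and $q:=q_n^\#(A)$. For fixed $\ell$, let $\bar\rho_z:=\ell^{-d}\sum_{y\in\Lambda_\ell}\rho_{A+y+z}$. The average of $\bar\rho_z$ over $z\in I_L(A+\Lambda_\ell)$ differs from $R_n^A$ by $O(1/L)$, uniformly in the spins. By Jensen's inequality, $(R_n^A-q)^2$ is at most the average of $(\bar\rho_z-q)^2$ plus $O(1/L)$. Expand the square, use $\av{\rho_C}=\av{\sigma_C}^n$, and apply (\ref{bulk}) to each of the finitely many terms. We obtain
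$$
\limsup_{L\to\infty}\E\av{(R_n^A-q)^2}_{\Lambda_L}^\#
\leq\frac1{\ell^{2d}}\sum_{y,y'\in\Lambda_\ell}\Big[\E(\av{\sigma_{A+y}\sigma_{A+y'}}^\#)^n-q^2\Big].
$$
By (\ref{mix}), the right side tends to zero as $\ell\to\infty$. This proves (\ref{main}). The order parameters $m^p$ and $R^p_{1,2}$ are deterministic convex combinations of $R_1^A$ and $R_2^A$, respectively, over $A\in{\cal A}_p\subset{\cal G}$. $\Box$

\subsection{Arbitrary boundary conditions}
Call a finite set $A$ {\it regular} if $q_1^\f(A)=q_1^+(A)$. By (\ref{orth}), this is equivalent to $\av{\sigma_A}^\f=\av{\sigma_A}^+$ almost surely. For such $A$, we drop the superscript of $q_n^\#(A)$. Call a point $(\nu_p)_{p\in Q}$ {\it regular} if every member of ${\cal B}$ is regular.

The next lemma parallels Lebowitz's result for ferromagnets \cite{Le}. A comparison of surface and volume terms as in its part (ii) was used by El Alaoui and Montanari for inference with revealed spins \cite{AM}.

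\begin{lemma}\label{reg}
{\rm (i)} At a regular point, every $A\in{\cal G}$ is regular.

{\rm (ii)} On a Gaussian Nishimori line and on the $\pm J$ Nishimori line, $q_1^\#(A)$ is nondecreasing in $s$, and all but countably many $s$ are regular.
\end{lemma}

\pf
Suppose that $A$ and $X$ are regular. Resampling only $K_X$ in (\ref{resample}) gives
$$
\theta\av{\sigma_{A\triangle X}}^\#=(1+\theta\av{\sigma_X}^\#)\av{\sigma_A}^\#(K^S)-\av{\sigma_A}^\#.
$$
The right side is almost surely the same for the two states. By (\ref{kappa}), $A\triangle X$ is regular, and (i) follows by induction.

On either line, the variables $Y_X$ at a smaller $s$ can be generated from those at a larger $s$. One adds independent Gaussian noise, or flips the signs independently, and then rescales. Hence $\E\av{\sigma_A}_V^\#=\|\E[\tau_A|{\cal F}_V^\#]\|^2$ is nondecreasing in $s$, and so is its limit.

Let $\Gamma_L(s):=\E\log Z_{\Lambda_L}^+-\E\log Z_{\Lambda_L}^\f$. The two weights differ only in the terms which cross the boundary, so $\Gamma_L(s)=O(L^{d-1})$. We claim that
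\begin{equation}
\Gamma_L'(s)\geq c(s)\sum_{X\subset\Lambda_L}\|\av{\sigma_X}_{\Lambda_L}^+-\av{\sigma_X}_{\Lambda_L}^\f\|^2
\geq c(s)\sum_{X\subset\Lambda_L}\big[q_1^+(X)-q_1^\f(X)\big]
\label{Gamma}
\end{equation}
for a positive continuous function $c$ independent of $L$. The second inequality follows from Lemma \ref{gauge}(ii). For the first, we differentiate with respect to the parameter of each coupling separately.

For a coupling with law ${\cal N}(x,x)$, Gaussian integration by parts and Lemma \ref{gauge}(ii) give
\begin{equation}
\frac{\partial}{\partial x}\E\log Z=\E\av{\sigma_X}+\frac12\big(1-\E\av{\sigma_X}^2\big)=\frac12\big(1+\E\av{\sigma_X}\big).
\label{deriv}
\end{equation}
The crossing terms thus contribute nonnegatively to $\Gamma_L'$, and (\ref{orth}) proves (\ref{Gamma}) with $c=\min_p\lambda_p/2$.

For a $\pm J$ coupling, let $u_\#$ be the expectation of $\sigma_X$ when $K_X$ is set to zero. It is independent of $K_X$. Also, $\E\tanh^{2k-1}K_X=\E\tanh^{2k}K_X=\tanh^{2k}s$. An expansion familiar from coding theory \cite{M} shows that $\E\log Z_{\Lambda_L}^\#$ depends on the parameter of this coupling through
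$$
\log\cosh s+\E\log(1+u_\#\tanh K_X)=\log\cosh s+\sum_{k\geq1}\frac{\tanh^{2k}s}{2k(2k-1)}\,\E u_\#^{2k}.
$$
The crossing terms again contribute nonnegatively. For $X\subset\Lambda_L$, we have $\E u_+^{2k}\geq\E u_\f^{2k}$ for all $k$. The term $k=1$ contributes $\|u_+-u_\f\|^2\tanh s/\cosh^2s$ to $\Gamma_L'$. Since $\av{\sigma_X}=(u+\tanh K_X)/(1+u\tanh K_X)$ is $e^{2s}$-Lipschitz in $u\in[-1,1]$, (\ref{Gamma}) holds with $c(s)=e^{-4s}\tanh s/\cosh^2s$.

Integrate (\ref{Gamma}) over a compact interval, divide by $L^d$, and let $L\to\infty$. We find that $q_1^+(X)=q_1^\f(X)$ for all $X$ and almost all $s$. Two monotone functions which agree almost everywhere agree outside a countable set. $\Box$

\begin{notes}\label{first}{\rm
On a Gaussian line, $q_1^\f$ is left-continuous, being a supremum of continuous nondecreasing functions. Similarly, $q_1^+$ is right-continuous. By (\ref{bulk}) and (\ref{deriv}), the left and right derivatives of $\lim_LL^{-d}\E\log Z_{\Lambda_L}^\f$ are
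$\frac12\sum_p\lambda_p\sum_{X\in{\cal A}_p}(1+q_1^\#(X))$
with $\#=\f$ and $\#=+$, respectively. The non-regular points are therefore exactly the first-order transitions on the line. Theorem \ref{MT} holds at such points as well.}
\end{notes}

\begin{theorem}\label{exp}
Let $A$ be a nonempty regular set, $n\geq1$ and $\epsilon>0$. Let $\chi$ be the indicator of $|R_n^A-q_n(A)|>\epsilon$. There is $c>0$ with the following properties.

{\rm (i)} For all large $L$, $\E\av{\chi}_{\Lambda_L}^\f\leq e^{-4cL^d}$.

{\rm (ii)} Almost surely, for all large $L$,
$$
\frac{\av{\chi e^U}_{\Lambda_L}^\f}{\av{e^U}_{\Lambda_L}^\f}\leq e^{-cL^d}
$$
holds simultaneously for all real functions $U$ of the $n$ replicas in $\Lambda_L$ with $\max|U|\leq cL^d$. The same bound on the expectation of $\chi$ holds simultaneously for all boundary conditions $\eta^1,\dots,\eta^n$ of the replicas.

Moreover, almost surely, any two Gibbs states $\omega,\omega'$ with couplings $K$ satisfy
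\begin{equation}
\lim_{L\to\infty}\frac1{|I_L(A)|}\sum_{z\in I_L(A)}\big[\omega(\sigma_{A+z})-\omega'(\sigma_{A+z})\big]^2=0.
\label{congr}
\end{equation}
\end{theorem}

By Lemma \ref{reg}, this theorem applies to all nonempty $A\in{\cal G}$ at all but countably many points of a Gaussian or $\pm J$ Nishimori line. Its proof conditions on the spins between separated blocks, a device also used in \cite{IS2}. Here, the gauge transformation converts the resulting random boundary conditions into plus boundary conditions with independent couplings.

\medskip
\pf
Let the integer $r$ bound the diameters of the members of ${\cal B}$. Place $N:=\lfloor L/(\ell+2r)\rfloor^d$ disjoint cubes of side $\ell+2r$ in $\Lambda_L$. Let $V_1,\dots,V_N$ be the concentric cubes of side $\ell$. Every $X$ which meets $V_j$ lies in the $j$-th larger cube. Write ${\rm Av}_j$ for the average over the translates $C$ of $A$ contained in $V_j$, and define
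\begin{align*}
R_j&:={\rm Av}_j\prod_{a=1}^n\sigma_C^a, &
\bar R_j&:={\rm Av}_j\prod_{a=1}^n\av{\sigma_C}_{V_j}^{\sigma^a},\\
T_j&:={\rm Av}_j\,(\av{\sigma_C}_{V_j}^\f)^n, &
D_j(K)&:={\rm Av}_j\,\big|\av{\sigma_C}_{V_j}^+-\av{\sigma_C}_{V_j}^\f\big|.
\end{align*}
For any configuration $\eta$, the gauge transformation gives
$$
\av{\sigma_C}_{V_j}^\eta(K)=\eta_C\av{\sigma_C}_{V_j}^+(K\eta),\qquad
\av{\sigma_C}_{V_j}^\f(K)=\eta_C\av{\sigma_C}_{V_j}^\f(K\eta).
$$
All factors lie in $[-1,1]$, so
\begin{equation}
|\bar R_j-T_j|\leq\sum_{a=1}^nD_j(K\sigma^a).
\label{block}
\end{equation}

We work under $\E\av{\cdot}_{\Lambda_L}^\f$. Given $K$ and the replicas outside $\bigcup_jV_j$, the $R_j$ are independent with means $\bar R_j$. The $T_j$ are i.i.d. For each fixed $a$, Lemma \ref{gauge}(i) shows that the $D_j(K\sigma^a)$ are i.i.d.\ with the law of $D_1(K)$.

By (\ref{bulk}) and the regularity of $A$, we have $\E D_1\to0$ and $\E T_1\to q_n(A)$ as $\ell\to\infty$. The fraction of the translates of $A$ which lie in no $V_j$ tends to zero as $L\to\infty$ and then $\ell\to\infty$. We can therefore fix $\ell$ such that
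$$
n\E D_1,\qquad|\E T_1-q_n(A)|,\qquad\max\Big|R_n^A-\frac1N\sum_jR_j\Big|
$$
are all at most $\epsilon/6$ for large $L$. By (\ref{block}), $\chi=1$ then forces one of the $n+2$ events
$$
\Big|\sum_j(R_j-\bar R_j)\Big|>\frac{N\epsilon}6,\qquad
\Big|\sum_j(T_j-\E T_1)\Big|>\frac{N\epsilon}6,\qquad
\sum_j\big[D_j(K\sigma^a)-\E D_1\big]>\frac{N\epsilon}{6n}.
$$
By Hoeffding's inequality, each has probability at most $2\exp[-N\epsilon^2/(72n^2)]$. This proves (i).

Markov's inequality and the Borel-Cantelli lemma give $\av{\chi}_{\Lambda_L}^\f\leq e^{-3cL^d}$ for all large $L$, almost surely. The weight $e^U$ multiplies a probability by at most $e^{2cL^d}$. Boundary conditions correspond to a function $U$ bounded by $n\sum|K_X|$, where the sum is over the $X$ which cross the boundary. This sum is $o(L^d)$ almost surely. Indeed, by the strong law of large numbers, the sums over $X\cap\Lambda_L\neq\emptyset$ and over $X\subset\Lambda_L$ have the same limit after division by $L^d$. This proves (ii).

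In $\Lambda_L$, a Gibbs state is a mixture of the states $\av{\cdot}_{\Lambda_L}^\eta$. Apply (ii) with $n=2$ and all rational $\epsilon>0$. Almost surely, $(\omega\otimes\omega')(R_2^A)\to q_2(A)$ for all pairs of Gibbs states. Expanding the square in (\ref{congr}) gives the limit $q_2(A)-2q_2(A)+q_2(A)=0$. $\Box$

\subsection{$\Z_2$-symmetry breaking}
We now consider the nearest neighbor EA model without a field, so that $Q=\{2\}$. Its site overlap is not among the order parameters with $p\in Q$. Define
$$
m_{[\ell]}:=\ell^{-d}\sum_{i\in\Lambda_\ell}\sigma_i,\qquad
R_{[\ell]}:=\ell^{-d}\sum_{i\in\Lambda_\ell}\sigma^1_i\sigma^2_i,\qquad
m_+:=\E\av{\sigma_0}^+.
$$
Let $\av{\cdot}^-$ be the image of $\av{\cdot}^+$ under the global spin flip. A pure state means an extremal Gibbs state.

\begin{theorem}\label{EA}
Consider the EA model with any disorder satisfying {\rm (\ref{NC})}.

{\rm (i)} Under $\E\av{\cdot}_{\Lambda_L}^+$, both $m_{[L]}$ and $R_{[L]}$ converge to $m_+$ in mean square.

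{\rm (ii)} There is a constant $m_\f\in[0,m_+]$ such that
$$
\lim_{\ell\to\infty}\lim_{L\to\infty}\E\av{(|R_{[\ell]}|-m_\f)^2}_{\Lambda_L}^\f=0,
$$
and the same holds for $m_{[\ell]}$. In this order of limits, the distribution of the site overlap thus converges to $\frac12(\delta_{m_\f}+\delta_{-m_\f})$.

{\rm (iii)} The states $\av{\cdot}^\pm$ are almost surely pure. At a regular point, $\av{\cdot}^\f=\frac12(\av{\cdot}^++\av{\cdot}^-)$ almost surely, $m_\f=m_+$, and $\E\av{\sigma_i\sigma_j}^\f\to m_+^2$ as $|i-j|\to\infty$. At a non-regular point, the decomposition of $\av{\cdot}^\f$ into pure states almost surely has no atoms.
\end{theorem}

\pf
Part (i) is Theorem \ref{MT} with $A=\{0\}$.

For (ii), it suffices to treat $m_{[\ell]}$, which has the same law as $R_{[\ell]}$. The measure $\E\av{\cdot}^\f$ is translation invariant, so $m_{[\ell]}$ converges in $L^2$ to an invariant function $m_\infty$. The function $m_{[\ell]}^2$ is a linear combination of $\sigma_A$ with $A\in{\cal G}$. By (\ref{mix}), the covariance of its translate by $z$ with a function $g$ tends to zero as $|z|\to\infty$. This holds for local $g$, and by approximation for all $g\in L^2$. For $g=m_\infty^2$ the covariance does not depend on $z$, so it is zero. Letting $\ell\to\infty$ shows that $|m_\infty|$ is a constant $m_\f$. The two signs have equal weights by the spin flip symmetry.

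We have $m_\f^2=\lim_\ell\ell^{-2d}\sum_{i,j\in\Lambda_\ell}\E\av{\sigma_i\sigma_j}^\f$, while Lemmas \ref{gauge} and \ref{cluster} give
\begin{equation}
\E\av{\sigma_i\sigma_j}^\f\leq\E\av{\sigma_i\sigma_j}^+\longrightarrow m_+^2\qquad(|i-j|\to\infty).
\label{LRO}
\end{equation}
Hence $m_\f\leq m_+$. At a regular point, Lemma \ref{reg}(i) shows that the free and plus states agree on all even products of spins. The free state vanishes on odd products. This proves the claims of (iii) about regular points.

For the remaining claims we use the following standard fact \cite[Chapter 7]{Ge}. If $\tau$ is sampled from a Gibbs state $\omega$, the states in $\Lambda_L$ with boundary condition $\tau$ converge almost surely to a pure state $\pi_\tau$. The law of $\pi_\tau$ is the unique decomposition of $\omega$ into pure states.

Apply this to the law $\omega_Y$ of $\tau$ given $Y$ in the proof of Lemma \ref{gauge}. The states $\omega_Y$ and $\pi_\tau$ are the gauge transforms by $\tau$ of $\av{\cdot}^\f$ and $\av{\cdot}^+$. Therefore $\av{\cdot}^+$ is pure, and so is $\av{\cdot}^-$.

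At a non-regular point, some bond $X$ has $q_2^\f(X)<q_2^+(X)$. By the ergodic theorem, $(\pi_\tau\otimes\pi_\tau)(R_2^X)\to q_2^+(X)$ almost surely. By the ergodic theorem and (\ref{mix}), $R_2^X\to q_2^\f(X)$ almost surely under $\omega_Y\otimes\omega_Y$. An atom $\pi$ of weight $w>0$ would satisfy $w^2\pi\otimes\pi\leq\omega_Y\otimes\omega_Y$. Then $(\pi\otimes\pi)(R_2^X)$ would converge to both values, which is impossible. $\Box$

\medskip
On the $\pm J$ Nishimori line, the recovery of $\tau$ from $Y$ is known as $\Z_2$ synchronization. Following \cite{A}, add to the model in $\Lambda_L$ independent couplings with law ${\cal N}(hL^{-d},hL^{-d})$ between all pairs of sites. Let $\varphi_L^\#(s,h)$ be $\E\av{m_{[L]}^2}^\#_{\Lambda_L}=\E\av{R_{[L]}^2}^\#_{\Lambda_L}$ in this enlarged model. It is nondecreasing in $h$, by the argument in Lemma \ref{reg}. Define
\begin{align*}
s_+&:=\inf\{s:m_+>0\},\\
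s_\f&:=\inf\Big\{s:\liminf_{|i-j|\to\infty}\E\av{\sigma_i\sigma_j}^\f>0\Big\},\\
s_*&:=\inf\Big\{s:\lim_{h\searrow0}\liminf_{L\to\infty}\varphi_L^\f(s,h)>0\Big\}.
\end{align*}
The best correlation of a $\pm1$-valued function of $Y$ with $\tau_i\tau_j$ is $\E|\av{\sigma_i\sigma_j}^\f|$, which lies between $\E\av{\sigma_i\sigma_j}^\f$ and its square root. Hence $\tanh s_\f$ is the synchronization threshold of Abbe, Massouli\'e, Montanari, Sly and Srivastava \cite{AMMSS}, denoted by $\tilde\delta_c$ in \cite{A}. The number $\tanh s_*$ is El Alaoui's threshold $\delta_c$. He conjectured that $\delta_c=\tilde\delta_c$ for all $d\geq2$ \cite[Section 2]{A}.

\begin{theorem}\label{sync}
In the EA model on the $\pm J$ Nishimori line, $s_\f=s_+=s_*$ for every $d\geq2$.
\end{theorem}

\pf
The inequality $s_\f\geq s_+$ follows from (\ref{LRO}). Regular points are dense and $m_+$ is nondecreasing, so Theorem \ref{EA}(iii) gives $s_\f\leq s_+$.

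Suppose that $m_+=0$. Then $\{0\}$ is a regular set with $q_1(\{0\})=0$. Let $U$ be the sum of the added interactions. For each configuration, $U$ is Gaussian, and its variance and the absolute value of its mean are at most $hL^d/2$. The usual bound on the maximum of $2^{L^d}$ Gaussian variables gives $\E\max|U|\leq(h+2\sqrt h)L^d$. For $\epsilon>0$, Theorem \ref{exp}(ii) and Markov's inequality imply
$$
\limsup_{L\to\infty}\varphi_L^\f(s,h)\leq\epsilon^2+(h+2\sqrt h)/c,
$$
where $c$ does not depend on $h$. Letting $h\searrow0$ and then $\epsilon\searrow0$ proves $s_*\geq s_+$.

Conversely, (\ref{deriv}) gives $\partial_h\E\log Z_{\Lambda_L}^\#=\frac14L^d(1+\varphi_L^\#)-\frac12$ in the enlarged model. The two expected logarithms still differ by $O(L^{d-1})$. By monotonicity in $h$,
$$
h\varphi_L^\f(s,h)\geq\int_0^h\varphi_L^\f(s,v)\,dv=\int_0^h\varphi_L^+(s,v)\,dv+O(L^{-1})\geq h\varphi_L^+(s,0)+O(L^{-1}).
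$$
Theorem \ref{EA}(i) gives $\liminf_L\varphi_L^\f(s,h)\geq m_+^2$ for every $h>0$. Hence $s_*\leq s_+$. $\Box$

\section{Mean field $p$-spin glasses}
\subsection{Definitions}
Fix an even $p\geq4$, and let ${\cal B}_p$ consist of all $p$-element subsets of $\{1,\dots,L\}$. The order parameters $m^p$ and $R^p_{1,2}$ are defined as before. On the NM, the mean field model of \cite{IS} with $Q=\{p\}$ has independent couplings $K_X$ with law ${\cal N}(x,x)$, where
$$
x=p!\,tL^{1-p},\qquad t:=\beta^2\Delta_p^2/p!.
$$
We take $t\in(0,2]$, and all error terms below are uniform in $t$ and in the spins. With $M(\sigma):=L^{-1}\sum_i\sigma_i$, we have
\begin{equation}
x\sum_{X\in{\cal B}_p}\sigma_X=LtM^p+O(1),\qquad m^p=M^p+O(L^{-1}),
\label{power}
\end{equation}
where $M^p$ is the $p$-th power of $M$. Define $F_L(t):=\E\log Z-L\log2-Lt/2$. For $q\in[0,1]$ and a standard Gaussian variable $g$, put
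$$
u(q):=ptq^{p-1},\qquad\vartheta(q):=(p-1)tq^p,\qquad\psi(v):=\E\log\cosh(v+\sqrt v\,g)-\frac v2,
$$
$$
\Phi(t,q):=\psi(u(q))-\frac{\vartheta(q)}2,\qquad\phi(t):=\max_{0\leq q\leq1}\Phi(t,q).
$$

\subsection{Violation of self-averaging on the NM}
The limit $F_L/L\to\phi$ and the first-order transition of this model are known \cite{KM,LMLKZ}. We need an error bound of order $\sqrt L$. Its proof uses Guerra's interpolation \cite{G}, the decomposition by magnetization of El Alaoui and Krzakala \cite{AK}, and Kahane's comparison argument \cite{Ka}.

\begin{lemma}\label{rate}
There is a constant $C$ such that $|F_L(t)-L\phi(t)|\leq C\sqrt L$ for all $L\geq p$ and $t\in(0,2]$.
\end{lemma}

\pf
Since $p$ is even, convexity gives
\begin{equation}
ty^p-u(q)y+\vartheta(q)\geq0\qquad(y\in\mathbb R).
\label{tangent}
\end{equation}
Fix $q$, and abbreviate $u=u(q)$ and $\vartheta=\vartheta(q)$. For $0\leq s\leq1$, let $G(s)$ be $\E\log Z$ with $p$-spin couplings ${\cal N}(sx,sx)$ and independent fields ${\cal N}((1-s)u,(1-s)u)$. By (\ref{deriv}), (\ref{power}) and (\ref{tangent}),
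$$
G'(s)=\frac L2\big(t-u+\E\av{tM^p-uM}\big)+O(1)\geq\frac L2(t-u-\vartheta)+O(1).
$$
As $G(0)=L(\log2+\psi(u)+u/2)$, we obtain $F_L(t)\geq L\phi(t)+O(1)$.

For the upper bound, restrict all sums to $M(\sigma)\geq0$. By symmetry, this changes $\log Z$ by at most $\log2$. Let $W_0,\dots,W_L$ be independent standard Brownian motions, independent of $K$. Define
$$
\xi_\sigma:=\sum_X(K_X-x)\sigma_X+\sqrt L\,W_0(\vartheta(M)),\qquad
\zeta_\sigma:=\sum_{i=1}^L\sigma_iW_i(u(M)).
$$
For a centered Gaussian process $\gamma$, put
$$
\Psi(\gamma):=\E\log\sum_\sigma\exp\Big[\gamma_\sigma-\frac12\E\gamma_\sigma^2+LtM^p+\frac L2\vartheta(M)\Big].
$$
With $y=M(\sigma\sigma')$ and $q=\min\{M(\sigma),M(\sigma')\}$, we have
$$
\E\xi_\sigma\xi_{\sigma'}-\E\zeta_\sigma\zeta_{\sigma'}=L\big[ty^p+\vartheta(q)-u(q)y\big]+O(1).
$$
By (\ref{tangent}), this is bounded below by a constant. By Gaussian integration by parts, the derivative of $\Psi(\sqrt s\,\xi+\sqrt{1-s}\,\zeta)$ in $s$ is $-1/2$ times a two-replica average of this difference. Hence $\Psi(\xi)\leq\Psi(\zeta)+O(1)$.

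Since $\E\xi_\sigma^2=Lt+L\vartheta(M)+O(1)$,
$$
\Psi(\xi)\geq F_L(t)+L\log2-\sqrt L\,\E\sup_{v\leq2p}|W_0(v)|+O(1).
$$
Using $u(q)q-tq^p=\vartheta(q)$, the exponent in $\Psi(\zeta)$ for $M(\sigma)=q$ equals
$$
\sum_i\sigma_i\big[W_i(u(q))+u(q)\big]-\frac L2\big[u(q)+\vartheta(q)\big].
$$
For each of the at most $L+1$ values of $q$, extend the sum to all $\sigma$. This gives
$$
\Psi(\zeta)\leq L\log2+L\phi(t)+\log(L+1)+\E\sup_{v\leq2p}|S(v)-\E S(v)|,
$$
where $S(v):=\sum_i\log\cosh(W_i(v)+v)$. By It\^o's formula, $S$ is a martingale with quadratic variation at most $Lv$, plus the time integral of a sum of $L$ independent bounded variables. Doob's inequality and the Cauchy-Schwarz inequality bound the last expectation by $O(\sqrt L)$. $\Box$

\begin{theorem}\label{MF}
For every even $p\geq4$, there is $t_c\in(0,2\log2]$ such that the mean field model on the NM satisfies, at $t=t_c$,
$$
\liminf_{L\to\infty}\E\av{(R^p_{1,2}-\E\av{R^p_{1,2}})^2}=\liminf_{L\to\infty}\E\av{(m^p-\E\av{m^p})^2}>0.
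$$
\end{theorem}

\pf
The two order parameters have the same law, so we consider $m^p$. The bound $\log\cosh y\leq y^2/2$ gives $\psi(v)\leq v^2/2$. Thus $\Phi(t,q)>0$ requires $tq^{p-2}>(p-1)/p^2$. The bound $\log\cosh y\geq y-\log2$ gives $\Phi(t,1)\geq t/2-\log2$. Therefore $t_c:=\inf\{t:\phi(t)>0\}$ lies in $(0,2\log2]$, and $\phi=0$ on $(0,t_c]$.

Take a sequence decreasing to $t_c$ on which $\phi>0$. A limit point of the maximizers gives $q_c>0$ with $\Phi(t_c,q_c)=0$. For $t>t_c$, the choice $q=q_c(t_c/t)^{1/(p-1)}$ leaves $u$ unchanged and decreases $\vartheta=(p-1)uq/p$ at a positive rate. Hence $\phi(t)\geq c(t-t_c)$ on $[t_c,2]$ for some $c>0$.

Let $a_L(t):=\E\av{m^p}$. By (\ref{deriv}), $F_L'=La_L/2+O(1)$. For any fixed $b>0$, Lemma \ref{rate} and the mean value theorem give points $t_L^\pm$ with $|t_L^\pm-t_c|\leq b/\sqrt L$ and
\begin{equation}
a_L(t_L^-)\leq\frac{4C}b+o(1),\qquad a_L(t_L^+)\geq2c-\frac{4C}b+o(1).
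\label{window}
\end{equation}

Let $P_t$ be the joint law of $\tau$ and $y:=Y/\sqrt x$, defined as in Lemma \ref{gauge}. Given $\tau$, the $y_X$ are independent with laws ${\cal N}(\sqrt x\,\tau_X,1)$. It follows that
$$
\int\Big(\frac{dP_{t'}}{dP_t}\Big)^2dP_t\leq\exp\big[L(\sqrt{t'}-\sqrt t)^2\big].
$$
By the Cauchy-Schwarz inequality, convergence in probability under $P_{t_c}$ implies the same convergence under $P_{t_L^\pm}$. This remains true for variables which use additional independent randomness.

For a configuration $\hat\sigma$ generated from $y$ and such randomness, put $\Omega:=m^p(\tau\hat\sigma)$. By (\ref{Bayes}) and the Cauchy-Schwarz inequality,
\begin{equation}
\int\Omega\,dP_t\leq\sqrt{a_L(t)}.
\label{best}
\end{equation}
If $\hat\sigma$ is sampled from the conditional law of $\tau$ given $y$ at parameter $t$, then the law of $\Omega$ under $P_t$ is that of $m^p$ under $\E\av{\cdot}$.

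Suppose that the variance of $m^p$ at $t_c$ tends to zero along a subsequence. We may assume that $a_L(t_c)\to a\geq0$ along it.

If $a>0$, sample $\hat\sigma$ with the parameter $t_c$. Then $\Omega\to a$ in probability under $P_{t_c}$, and hence under $P_{t_L^-}$. By (\ref{window}) and (\ref{best}), $a^2\leq4C/b$. This is false for large $b$.

If $a=0$, sample $\hat\sigma$ with the parameter $t_L^+$. Since $\Omega\geq-O(L^{-1})$ by (\ref{power}), the bound (\ref{best}) at $t_c$ gives $\Omega\to0$ in probability under $P_{t_c}$. The same then holds under $P_{t_L^+}$, so $a_L(t_L^+)\to0$. This contradicts (\ref{window}) for large $b$. $\Box$

\section{Conclusions and discussions}
Theorem \ref{MT} establishes the self-averaging of the order parameters of \cite{IS} on the whole NM of every finite-range model, under the free boundary condition used there and under the plus boundary condition. It includes transition points of any order, discrete disorder, and all multi-overlaps. Theorem \ref{MF} shows that the same statement is false in mean field models. The property that separates the two cases is (\ref{bulk}): in finite dimensions, a local expectation on the NM is essentially determined by the nearby couplings.

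At regular points, Theorem \ref{exp} excludes RSB in a stronger sense. The limiting overlap cannot be changed by boundary conditions adapted to the sample, or by an interaction between replicas whose strength is sent to zero after the infinite-volume limit. Equation (\ref{congr}) excludes incongruent Gibbs states. In the EA model, Theorem \ref{EA} shows that at no point of the NM does the infinite-volume free state give positive weight to more than two pure states. By Theorem \ref{sync}, spontaneous magnetization, long-range order in this state, and synchronization with vanishing side information have the same threshold on the $\pm J$ line.

These results have three limitations. First, the statement of \cite{IS} on the magnetization also applies off the NM, and we do not improve it there. Second, we do not decide whether a short-range model can have non-regular points. By Note \ref{first}, for Gaussian disorder this is the question of first-order transitions on the NM. At such a point, the free and plus limits in Theorem \ref{MT} would differ, so the regularity assumption is necessary for concentration uniformly over boundary conditions. Third, the site overlap of the zero-field model with free boundary condition is treated in a window whose size diverges after the volume. The corresponding statement for the entire box is not proven in the ordered phase.

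\end{document}
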